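# A short proof of the convergence rate and asymptotic normality of the renewable Huber estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The renewable Huber estimator of Jiang, Liang and Yu (2024) fits a linear model to a data stream while storing one vector and one matrix. Their main result is that it has the convergence rate and limiting distribution of the Huber estimator for the pooled data. We give a simpler proof, based on an exact identity and on the effect of replacing one observation. Let $N_j$ be the sample size after $j$ batches. The assumptions are independent symmetric errors, a fixed threshold $\tau$ with $P(|\varepsilon|<\tau)>0$, well-conditioned sub-exponential covariates of dimension $p=O(N_1^{c})$ with $c<1$, bandwidths $O(N_j^{-1/2})$, and $N_1\to\infty$. Under them the error after $b$ batches is $O_p(\sqrt{p/N_b})$. If also the errors have a bounded density and $p^2\log N_b=o(N_b)$, linear contrasts are asymptotically normal. The number and sizes of the later batches are arbitrary. The penalized estimator is not treated.

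**MSC2020 subject classifications:** Primary 62F12; secondary 62F35, 62L12.

**Keywords and phrases:** Huber regression, renewable estimation, diverging dimension, stability.

**Contents**

1. Introduction
2. Renewable parameter estimation
3. Conclusion

Appendix A: Proof of main results

References

## 1. Introduction

When observations arrive faster than they can be stored, an estimate has to be updated from the newest data and a summary of the rest. Each summary introduces an approximation error. The theoretical task is to show that these errors do not build up over a long stream.

Suppose that batches $D_1,\dots,D_b$ of sizes $n_1,\dots,n_b$ have arrived, and put $N_j=n_1+\dots+n_j$. The updating schemes of Schifano et al. (2016) for estimating equations need a bound on $b$. Luo and Song (2020) introduced renewable estimation for generalized linear models to remove such bounds, and Cao et al. (2026) applied it to expectile regression. For penalized problems, error bounds with constants free of $b$ were obtained by Gao et al. (2026), Ham, Yu and Jacobson (2026) and Weng, Guo and Rao (2026). These last three works use smooth losses and impose a size or curvature condition on every batch.

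Our setting is the linear model

$$Y=X^\top\beta_0+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^p$, and $\varepsilon$ is independent of $X$ and symmetric, with variance $\sigma^2$. The estimator of Huber (1973) with threshold $\tau>0$ solves

$$\sum_i X_i\,\psi(Y_i-X_i^\top\beta)=0,\qquad \psi(x)=\max\{-\tau,\min(x,\tau)\}. \tag{1.2}$$

Jiang, Liang and Yu (2024), cited below as JLY, constructed a renewable version of (1.2). Their Theorems 2.1 and 2.2 give its rate and limiting distribution, and theirs is the only proof we know. It replaces the score by a smoothed score and controls the resulting expansions by three approximation lemmas, with a covering argument for the Hessian. It then invokes the offline theory of He and Shao (2000) for the first batch and carries the rate forward by induction.

We prove both theorems under hypotheses implied by those of JLY. The simplifications are the following.

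(i) The recursion is summed exactly. No smoothed score or Taylor remainder estimate is needed, and only observations whose errors lie near $\pm\tau$ contribute to the remainder.

(ii) Replacing one observation shows that the current estimate acts on that observation almost as an independent vector would. This handles batches of every size at once, including the first, and needs no offline theory.

(iii) The rate for all batches follows from one inequality, $M\le C+o(1)M$, where $M$ is the largest normalized error along the stream.

The outside results used are the Marcinkiewicz–Zygmund inequality, the matrix Bernstein inequality and Lyapunov's central limit theorem.

The ingredients have precedents. The identity in (i) is an exact form of the telescoping in JLY's (A.9)–(A.13). The same bookkeeping appears in Gao et al. (2026) and Weng, Guo and Rao (2026). Step (ii) is the stability argument of Bousquet and Elisseeff (2002), and is related to the leave-one-out analysis of robust regression by El Karoui et al. (2013). Modifying a loss outside a region and then showing that the region is never left is a standard localization. Our final covariance bound uses a coupling in the spirit of Wu (2005).

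Section 2 defines the estimator and states the theorems, and Section 3 concludes. The proofs are in Appendix A.

## 2. Renewable parameter estimation

### 2.1. The smoothed second derivative of the Huber loss

Write

$$\zeta(x)=\big||x|-\tau\big|,\qquad w_0(x)=1\{|x|<\tau\},\qquad m=P(|\varepsilon|<\tau).$$

Thus $\zeta(x)$ is the distance from $x$ to the kinks $\pm\tau$ of $\psi$, and $w_0=\psi'$ away from the kinks. For batch $j$, JLY use a function $w_j$, denoted there by $\tilde\ell''_{\tau,h_j}$. It passes monotonically between $0$ and $1$ within distance $h_j$ of each kink and equals $w_0$ elsewhere.

### 2.2. Huber estimation for streaming data sets

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, and identify $D_j$ with $\{N_{j-1}+1,\dots,N_j\}$. Starting from $\hat H_0=0$, define $\hat\beta_j$ and $\hat H_j$ by

$$\hat H_{j-1}(\hat\beta_j-\hat\beta_{j-1})=\sum_{i\in D_j}X_i\,\psi(Y_i-X_i^\top\hat\beta_j), \tag{2.1}$$

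$$\hat H_j=\hat H_{j-1}+\sum_{i\in D_j}w_j(Y_i-X_i^\top\hat\beta_j)X_iX_i^\top. \tag{2.2}$$

For $j=1$ the left side of (2.1) is zero, so $\hat\beta_1$ is the ordinary Huber estimator. For $j\ge2$, (2.1) is equation (2.8) of JLY. The proof will show that, with probability tending to one, all these equations have unique solutions.

### 2.3. Large sample properties

Limits are taken as $N_1\to\infty$, with $\tau$ and the law of $\varepsilon$ fixed. The law of $X$ and the nonrandom quantities $p$, $b$, $n_j\ge1$ and $h_j\ge0$ may vary with $N_1$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

**C1.** Each $w_j$ is measurable with values in $[0,1]$, and $w_j(x)=w_0(x)$ whenever $\zeta(x)>h_j$.

**C2.** For a constant $c_1$, $P(|X^\top v|\ge c_1t)\le2e^{-t}$ for all unit vectors $v$ and all $t\ge0$. The eigenvalues of $\Sigma=E(XX^\top)$ are bounded away from $0$ and $\infty$.

**C3.** The error $\varepsilon$ has a bounded density.

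**Theorem 2.1.** *In model (1.1), assume* **C1**, **C2** *and $m>0$. Let $p=O(N_1^{c_2})$ with $0<c_2<1$, and let $h_j=O(N_j^{-1/2})$ uniformly in $j$. Then*

$$\|\hat\beta_b-\beta_0\|=O_p\big(\sqrt{p/N_b}\big).$$

**Theorem 2.2.** *Assume the hypotheses of Theorem 2.1,* **C3** *and $p=o(\sqrt{N_b/\log N_b})$. Then for any nonrandom $\alpha\in\mathbb R^p\setminus\{0\}$,*

$$\sqrt{N_b}\,\alpha^\top(\hat\beta_b-\beta_0)/\tilde\sigma\xrightarrow{L}\mathcal N(0,1),\qquad \tilde\sigma^2=\alpha^\top\Sigma^{-1}\alpha\;E\{\psi(\varepsilon)^2\}/m^2 .$$

**Remark 2.1.** These statements contain Theorems 2.1 and 2.2 of JLY. Their condition C1 implies ours, and their bandwidths, $O(N_j^{-1/2}/\log p)$ and $o((pN_j)^{-1/2}/\log p)$, are $O(N_j^{-1/2})$. They require $\tau\ge c_\tau\sigma$ for a suitable constant. By Chebyshev's inequality every $c_\tau>1$, in particular $1.345$, gives $m>0$. The choice $h_j=0$ is also allowed, so smoothing is not needed for either conclusion.

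**Remark 2.2.** At two points the stated theorems require more than the estimates in JLY supply. First, their proof of Theorem 2.1 uses their Lemma 3, which assumes C3. Lemma 1(c) below lets us avoid C3, even when $\varepsilon$ has atoms at $\pm\tau$. Second, their remainder contains $\sum_jn_j\|\hat\beta_j-\beta_0\|^2$. For equal batches the resulting bound has order $p\{1+\log(N_b/N_1)\}$, which need not be $o(\sqrt{N_b})$ under the hypotheses of Theorem 2.2. The last step of our proof uses the symmetry of $\varepsilon$ to gain the missing factor $\sqrt{\log N_b}$.

## 3. Conclusion

The Huber score is piecewise linear. The stored linearization of an observation is therefore exact at $\beta_0$, unless its residual falls close to a kink or on the wrong side of one. Stability under replacement of an observation shows that these exceptions carry a vanishing share of the error. This gives the rate, and a covariance calculation gives the normal limit. We make no claim about the $\ell_1$-penalized estimator in Section 3 of JLY.

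## Appendix A: Proof of main results

The estimator is equivariant under $X\mapsto\Sigma^{-1/2}X$. By C2 we may therefore take $\Sigma=I$ and, in Theorem 2.2, $\|\alpha\|=1$.

For fixed $q\ge2$ put $\|Z\|_{L^q}=(E\|Z\|^q)^{1/q}$. Constants $C$ may depend on fixed exponents such as $q$, on $\tau$, on the law of $\varepsilon$ and on the constants in the hypotheses. They never depend on $p$, $j$, $b$ or the batch sizes. We take $N_1$ large in terms of the same quantities. Set

$$\rho_j=(p/N_j)^{1/2},\qquad \kappa_j=(p/N_j)^{1/3}.$$

Then $\kappa_j\le CN_j^{-(1-c_2)/3}$, so a high enough power of $\kappa_j$ is below any given power of $1/N_j$. Also $h_j<\kappa_j<\min(1,\tau/2)$.

A subscript $(i)$ denotes the batch containing observation $i$. Since $N_{(i)}\ge\max(i,N_1)$,

$$\sum_{i\le N_j}N_{(i)}^{-a}\le\begin{cases}CN_j^{1-a},&0<a<1,\\ C\log N_j,&a=1,\\ CN_1^{1-a},&a>1.\end{cases} \tag{A.1}$$

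For a random vector $v$ independent of $X_i$ and a nonrandom index set $T$, C2 gives

$$\|X_i^\top v\|_{L^q}\le C\|v\|_{L^q},\qquad \|X_i\|_{L^q}\le C\sqrt p,\qquad \Big\|\sum_{i\in T}X_i\psi(\varepsilon_i)\Big\|_{L^q}\le C\sqrt{p|T|}. \tag{A.2}$$

For the last bound, apply to each coordinate the inequality $\|\sum\xi_i\|_{L^q}^2\le C\sum\|\xi_i\|_{L^q}^2$ for independent centered variables (Marcinkiewicz and Zygmund, 1937).

The error of the stored linearization is

$$r_j(x,t)=\psi(x-t)+t\,w_j(x-t)-\psi(x),\qquad j\ge0,$$

where we set $h_0=0$. Note that $r_j(x,0)=0$.

**Lemma 1.** *Under* **C1**:

*(a) $|r_j(x,t)|\le|t|$.*

*(b) If $\zeta(x-s)>|t-s|+h_j$, then $w_j(x-t)=w_0(x-s)$ and $r_j(x,t)=r_0(x,s)$.*

*(c) If $|x|=\tau$ and $|t|\le\tau$, then $|r_j(x,t)|\le h_j$.*

*Proof.* (a) Both $\psi(x)-\psi(x-t)$ and $t\,w_j(x-t)$ lie between $0$ and $t$.

(b) We have $\zeta(x-t)>h_j$, and $\psi$ is affine with slope $w_0(x-s)$ between $x-s$ and $x-t$.

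(c) If $|t|\le h_j$, use (a). Otherwise $\psi$ is affine with slope $w_j(x-t)$ between $x-t$ and $x$, so $r_j(x,t)=0$. □

For $i\in D_j$, mark the clear inliers and the observations near a kink by

$$d_i=1\{|\varepsilon_i|\le\tau-2\kappa_j\},\qquad g_i=1\{0<\zeta(\varepsilon_i)<2\kappa_j\}.$$

Let $\mathcal E_j$ be the event that, both for $\eta_i=d_i$ and for $\eta_i=g_i$,

$$\max_{i\le N_j}\|X_i\|^2\le N_j\kappa_j^2,\qquad \Big\|\sum_{i\le N_j}\{\eta_iX_iX_i^\top-E(\eta_i)I\}\Big\|\le N_j\kappa_j. \tag{A.3}$$

Put $\Omega_j=\mathcal E_1\cap\dots\cap\mathcal E_j$.

**Lemma 2.** *Under the hypotheses of Theorem 2.1, $P(\mathcal E_j^c)\le CN_j^{-K}$ for each fixed $K$. In particular, $P(\Omega_b)\to1$.*

*Proof.* Drop the index $j$ and put $L=N\kappa^2=p/\kappa$. By (A.2), $P(\|X\|^2>L)\le C\kappa^q$ for every $q$. This handles the maximum in (A.3).

Let $Q_i=\eta_iX_iX_i^\top1\{\|X_i\|^2\le L\}$. Then $\|Q_i-EQ_i\|\le L$, and Cauchy–Schwarz gives

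$$\|EQ_i-E(\eta_i)I\|\le CP(\|X\|^2>L)^{1/2}\le\kappa/2,\qquad \|EQ_i^2\|\le Cp.$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) applies to independent centered symmetric $p\times p$ matrices $B_i$ with $\|B_i\|\le L$ and $\|\sum EB_i^2\|\le\nu$. It states that

$$P\Big(\Big\|\sum B_i\Big\|\ge x\Big)\le2p\exp\{-x^2/(2\nu+2Lx/3)\}.$$

Take $B_i=Q_i-EQ_i$, $\nu=CNp=CN^2\kappa^3$ and $x=N\kappa/2$. The bound becomes $2p\,e^{-1/(C\kappa)}\le CN^{-K}$. Finally, $\sum_jN_j^{-2}\le C/N_1$. □

**A localized recursion.** We continue each score linearly outside $|t|\le\kappa_j$. For $i\in D_j$, let $\langle t\rangle$ be the point of $[-\kappa_j,\kappa_j]$ nearest to $t$, and set

$$\omega_i(t)=w_j(\varepsilon_i-\langle t\rangle),\qquad \phi_i(t)=\psi(\varepsilon_i-\langle t\rangle)-\omega_i(t)(t-\langle t\rangle).$$

The function $\phi_i$ is continuous and nonincreasing, and $|\phi_i(t)|\le\tau+|t|$. If $d_i=1$, then $\omega_i\equiv1$ and $\phi_i(t)=\varepsilon_i-t$.

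Start from $H_0=0$ and $\delta_0=0$. Off $\Omega_j$ set $\delta_j=0$. On $\Omega_j$ let $\delta_j$ be the zero of

$$G_j(\delta)=H_{j-1}(\delta-\delta_{j-1})-\sum_{i\in D_j}X_i\phi_i(X_i^\top\delta).$$

In both cases put $t_i=X_i^\top\delta_{(i)}$ and $H_j=\sum_{i\le N_j}\omega_i(t_i)X_iX_i^\top$.

Since $Ed_i\ge P(|\varepsilon|\le\tau-2\kappa_1)\to m$, (A.3) gives

$$\sum_{i\le N_j}d_iX_iX_i^\top\succeq\tfrac12mN_jI\qquad\text{on }\Omega_j.$$

Hence on $\Omega_j$ the map $G_j$ is the gradient of an $(mN_j/2)$-strongly convex function. Its zero therefore exists and is unique. For the same reason, $H_j\succeq\frac12mN_jI$.

Put $R_i=r_{(i)}(\varepsilon_i,\langle t_i\rangle)$. The equation $G_j(\delta_j)=0$ says that

$$H_j\delta_j-H_{j-1}\delta_{j-1}=\sum_{i\in D_j}X_i\{\phi_i(t_i)+\omega_i(t_i)t_i\}=\sum_{i\in D_j}X_i\{\psi(\varepsilon_i)+R_i\}.$$

Summing over batches gives the exact identity

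$$H_j\delta_j=S_j+\sum_{i\le N_j}X_iR_i\quad\text{on }\Omega_j,\qquad S_j=\sum_{i\le N_j}X_i\psi(\varepsilon_i). \tag{A.4}$$

Write $\bar\delta_j=S_j/(mN_j)$ and $e_j=\delta_j-\bar\delta_j1_{\Omega_j}$. Since $|R_i|\le1$, (A.3) and (A.4) show that $\|\delta_j\|$ and $\|e_j\|$ never exceed $C\sqrt{N_j}$.

**Lemma 3.** *Under the hypotheses of Theorem 2.1, for $i\in D_j$ and for $v=\delta_j$ or $v=e_j$,*

$$\|X_i^\top v\|_{L^q}\le C\big(\|v\|_{L^q}+\kappa_j^2\big).$$

*Proof.* Replace $(X_i,\varepsilon_i)$ by an independent copy, and mark the resulting quantities with a star. Earlier batches are unchanged. Starred quantities have the same laws as the originals and are independent of $X_i$.

On $\Omega_j\cap\Omega_j^*$ the maps $G_j$ and $G_j^*$ differ in one summand. Strong convexity and (A.3) give

$$\tfrac12mN_j\|\delta_j-\delta_j^*\|\le\|G_j(\delta_j^*)-G_j^*(\delta_j^*)\|\le\sqrt{N_j}\,\kappa_j\big(2\tau+|X_i^\top\delta_j^*|+|t_i^*|\big).$$

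Also $\|S_j-S_j^*\|\le2\tau\sqrt{N_j}\,\kappa_j$. So on this event

$$|X_i^\top(v-v^*)|\le C\kappa_j^2\big(1+|X_i^\top\delta_j^*|+|t_i^*|\big).$$

If neither $\Omega_j$ nor $\Omega_j^*$ occurs, then $v=v^*=0$. Exactly one of them occurs with probability at most $2P(\mathcal E_j^c)$. By Lemma 2 and the bound $\|v-v^*\|\le C\sqrt{N_j}$, that event contributes at most $C\kappa_j^2$ to $\|X_i^\top(v-v^*)\|_{L^q}$. Applying (A.2) to $v^*$ and $\delta_j^*$, we obtain

$$\|X_i^\top v\|_{L^q}\le C\|v\|_{L^q}+C\kappa_j^2\big(1+\|\delta_j\|_{L^q}+\|t_i\|_{L^q}\big).$$

For $v=\delta_j$ the left side is the finite number $\|t_i\|_{L^q}$, and it absorbs the last term. For $v=e_j$, use the case just proved and $\|\delta_j\|_{L^q}\le\|e_j\|_{L^q}+C$. □

*Proof of Theorem 2.1.* Lemma 1, with $s=0$ in (b), gives

$$|R_i|\le g_i|t_i|+h_{(i)}1\{|\varepsilon_i|=\tau\}.$$

Let $\pi_j=P(0<\zeta(\varepsilon)<2\kappa_j)+\kappa_j$. Then $\pi_j\le\pi_1\to0$, whatever the law of $\varepsilon$. On $\Omega_j$, for each unit vector $v$ and each $k\le j$, (A.3) gives

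$$\sum_{i\le N_k}g_i(v^\top X_i)^2\le\sum_{i\le N_k}\pi_{(i)}.$$

By summation by parts over batches, this remains true with the decreasing weights $\rho_{(i)}$ inserted on both sides. Cauchy–Schwarz then yields, on $\Omega_j$,

$$\Big\|\sum_{i\le N_j}X_iR_i\Big\|\le\Big(\sum_{i\le N_j}\rho_{(i)}\pi_{(i)}\Big)^{1/2}\Big(\sum_{i\le N_j}\frac{t_i^2}{\rho_{(i)}}\Big)^{1/2}+\sum_{i\le N_j}h_{(i)}\|X_i\|1\{|\varepsilon_i|=\tau\}. \tag{A.5}$$

Let $M=\max_{i\le N_b}\|t_i\|_{L^q}/\rho_{(i)}$, which is finite. By Minkowski's inequality and (A.1), the first term on the right of (A.5) has $L^q$ norm at most $C\sqrt{\pi_1}MN_j\rho_j$. By (A.1) and (A.2), the second term and $S_j$ have $L^q$ norms at most $CN_j\rho_j$. Hence (A.4) gives

$$\|\delta_j\|_{L^q}\le C(1+\sqrt{\pi_1}M)\rho_j\qquad(j\le b).$$

Lemma 3 turns this into $M\le C(1+\sqrt{\pi_1}M)$. As $\pi_1\to0$, we get $M\le C$. Thus, for every fixed $q$,

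$$\|\delta_j\|_{L^q}\le C\rho_j,\qquad \|t_i\|_{L^q}\le C\rho_{(i)}. \tag{A.6}$$

It remains to remove the localization. For large $q$, Markov's inequality gives

$$P(|t_i|\ge\kappa_{(i)})\le C\kappa_{(i)}^{q/2}\le CN_{(i)}^{-2}.$$

By (A.1) and Lemma 2, with probability tending to one, $\Omega_b$ occurs and $|t_i|<\kappa_{(i)}$ for all $i\le N_b$.

On this event the two recursions coincide. Indeed, suppose they agree before batch $j$. As an equation for $\hat\beta_j-\beta_0$, (2.1) is the stationarity condition of a convex function whose gradient equals $G_j$ near $\delta_j$. Thus $\delta_j$ is an isolated minimizer of that function, and hence its only minimizer. It follows that $\hat\beta_j-\beta_0=\delta_j$ and $\hat H_j=H_j$. The theorem now follows from (A.6). □

*Proof of Theorem 2.2.* We use two elementary facts. First, if $s$, $V\ge0$ and $W\ge0$ are functions of the covariates and of the errors other than $\varepsilon_i$, then C3 gives

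$$E\big[W\,1\{\zeta(\varepsilon_i-s)\le V\}\big]\le C\,E(WV). \tag{A.7}$$

Second, for any $i$ and any $T\subset\{1,\dots,N_j\}$,

$$\Big\|\sup\Big|X_i^\top\sum_{n\in T}X_n\psi(\varepsilon_n)\Big|\,\Big\|_{L^q}\le C\sqrt{pN_j}, \tag{A.8}$$

where the supremum is over the values of at most two specified errors. To see this, bound the terms belonging to those errors, and the term $n=i$, by $\tau\|X_i\|\|X_n\|$. Each such bound has $L^q$ norm at most $Cp\le C\sqrt{pN_j}$. Apply (A.2) to the remaining sum.

*Step 1: linear approximation.* Under C3 we have $\pi_j\le C\kappa_j$ and $|Ed_i-m|\le C\kappa_{(i)}$. Almost surely, $d_i\le\omega_i\le d_i+g_i$ and the last sum in (A.5) vanishes. By (A.1) and (A.3),

$$\|H_j-mN_jI\|\le CN_j\kappa_j\qquad\text{on }\Omega_j. \tag{A.9}$$

On $\Omega_j$, rewrite (A.4) as

$$mN_je_j=\sum_{i\le N_j}X_iR_i-(H_j-mN_jI)\delta_j. \tag{A.10}$$

Then (A.5), (A.6) and (A.9) give $\|e_j\|_{L^q}\le C\rho_j\kappa_j^{1/2}=C\kappa_j^2$.

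For $i\in D_j$ put

$$u_i=X_i^\top\{S_j-X_i\psi(\varepsilon_i)\}/(mN_j),\qquad \lambda_j=\kappa_j^{7/4}\le\rho_j.$$

The variable $u_i$ does not involve $\varepsilon_i$, and $\|u_i\|_{L^q}\le C\rho_j$. On $\Omega_j$ we have $|t_i-u_i|\le|X_i^\top e_j|+C\kappa_j^2$. Lemma 3 therefore gives

$$P(\Omega_j\cap\{|t_i-u_i|>\lambda_j\})\le C\kappa_j^{q/4}.$$

Take $q$ large and sum over $i$ as before. With probability tending to one, $\Omega_b$ occurs, $\hat\beta_b-\beta_0=\delta_b$, and

$$|t_i|<\kappa_{(i)},\qquad |t_i-u_i|\le\lambda_{(i)}\qquad\text{for all }i\le N_b.$$

The pointwise bounds in Steps 2 and 3 hold on this event, and the expectations of the bounding variables are unconditional. From now on, sums run over $i\le N_b$, and $a_i=\alpha^\top X_i$.

*Step 2: the last term of (A.10).* We have

$$\begin{aligned}\alpha^\top(H_b-mN_bI)\delta_b={}&\alpha^\top(H_b-mN_bI)e_b+\sum\{w_0(\varepsilon_i)a_iX_i-m\alpha\}^\top\bar\delta_b\\&+\sum a_i\{\omega_i(t_i)-w_0(\varepsilon_i)\}X_i^\top\bar\delta_b .\end{aligned}$$

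The first term is $O_p(N_b\kappa_b^3)=O_p(p)$. In the second, the vectors in braces are independent and centered, with second moments at most $Cp$. That term is therefore $O_p(\sqrt{pN_b}\,\rho_b)=O_p(p)$.

By Lemma 1(b), the third term is at most

$$\sum|a_i|\,|X_i^\top\bar\delta_b|\,1\{\zeta(\varepsilon_i)\le|u_i|+C\rho_{(i)}\}$$

in absolute value. Replace $|X_i^\top\bar\delta_b|$ by its supremum over $\varepsilon_i$. Then (A.7), (A.8) and Hölder's inequality bound the expectation by $C\rho_b\sum\rho_{(i)}\le Cp$.

*Step 3: the sum in (A.10).* Put $Z_i=a_ir_0(\varepsilon_i,u_i)$. By Lemma 1(a) and (b),

$$\Big|\sum(a_iR_i-Z_i)\Big|\le\sum|a_i|\,(2|u_i|+\lambda_{(i)})\,1\{\zeta(\varepsilon_i-u_i)\le\lambda_{(i)}+h_{(i)}\}.$$

Note that $\rho_j\lambda_j=(p/N_j)^{13/12}$. By (A.7) and (A.1), the right side has expectation at most

$$C\sum\rho_{(i)}(\lambda_{(i)}+h_{(i)})\le C(p+\sqrt p\log N_b).$$

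*Step 4: cancellation by symmetry.* Take $i<k$, with $i\in D_j$ and $k\in D_l$, so that $j\le l$. Split $u_k=z+s$, where $z$ collects the terms of $S_l-X_k\psi(\varepsilon_k)$ from batches $1,\dots,j$ and $s$ collects the rest.

If $j=l$, then $s=0$ and $r_0(\varepsilon_k,s)=0$. If $j<l$, then $a_kr_0(\varepsilon_k,s)$ depends only on batches after $j$, so it is independent of $Z_i$. It changes sign when all errors change sign, so it has mean zero. In both cases

$$E(Z_iZ_k)=E\big[Z_i\,a_k\{r_0(\varepsilon_k,s+z)-r_0(\varepsilon_k,s)\}\big].$$

The variable $s$ involves neither $\varepsilon_i$ nor $\varepsilon_k$. Let $U$ and $V$ be the suprema of $|u_i|$ and $|z|$ over these two errors. By (A.8),

$$\|U\|_{L^q}\le C\rho_j,\qquad \|V\|_{L^q}\le C\sqrt{pN_j}/N_l\le C\rho_l,\qquad \|s\|_{L^q}\le C\rho_l.$$

Apply Lemma 1(a) and (b), integrate out $\varepsilon_i$ and $\varepsilon_k$ by (A.7), and use Hölder's inequality:

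$$\begin{aligned}|E(Z_iZ_k)|&\le E\big[|a_ia_k|\,U(2|s|+V)\,1\{\zeta(\varepsilon_i)\le U\}\,1\{\zeta(\varepsilon_k-s)\le V\}\big]\\&\le C\,E\big[|a_ia_k|\,U^2(2|s|+V)V\big]\le Cp^2N_j^{-1/2}N_l^{-3/2}.\end{aligned}$$

Also $EZ_i^2\le E(a_i^2u_i^2)\le Cp/N_{(i)}$. Summing with (A.1), first over $i$ and then over $k$, gives

$$E\Big(\sum Z_i\Big)^2\le Cp^2\log N_b.$$

Inserting Steps 2–4 into (A.10), we obtain

$$mN_b\,\alpha^\top(\hat\beta_b-\beta_0)=\sum a_i\psi(\varepsilon_i)+O_p\big(p\sqrt{\log N_b}+\sqrt p\log N_b\big).$$

The remainder is $o_p(\sqrt{N_b})$ because $p=o(\sqrt{N_b/\log N_b})$. The summands $a_i\psi(\varepsilon_i)$ are independent and centered, with variance $E\{\psi(\varepsilon)^2\}>0$ and bounded third absolute moments. Lyapunov's central limit theorem completes the proof. □
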